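\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\title{One Extra Atom Suffices: The Minimax Regret of Adversarial Online Sparse Linear Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In online sparse linear approximation, a learner commits to a combination of $s$ columns (atoms) of a measurement matrix before seeing the vector to be approximated. It is compared with the best fixed combination of $K$ atoms. We determine the minimax regret over $T$ rounds for arbitrary measurements in the unit ball. For every matrix of rank greater than $K$, it is $\Theta(\sqrt T)$ when $s=K$. When $s=K+1$ it is $(1+o(1))\ln T$, the same as for a learner with no sparsity constraint. Over all matrices with restricted condition number $\kappa$, and for $K\le s\le 2K$, it is
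\[
\Theta\Big(\ln T+\min\Big\{\sqrt T,\ \kappa\,\frac{2K-s}{s-K}\Big\}\Big),
\]
with absolute constants and no dependence on the size of the matrix. The upper bounds come from a randomized meta-policy that uses an offline solver as a black box, with polynomial overhead. We also show that one extra atom gives logarithmic regret when the matrix changes adversarially in every round.
\end{abstract}
\begin{IEEEkeywords}
Sparse Approximation, Minimax Regret, Defensive Forecasting.
\end{IEEEkeywords}

\section{Introduction}
Given $\Phi\in\real^{M\times N}$ and $y\in\real^M$, the offline sparse approximation problem asks for the $K$ columns of $\Phi$ whose span passes closest to $y$. It is NP-hard~\cite{davis}. Under the restricted isometry property (RIP), however, greedy methods such as IHT~\cite{iht} and HTP~\cite{htp} reach the optimal error up to a constant factor, and they match it if they may use more atoms~\cite{jtk,as}. Mukhopadhyay and Mukherjee~\cite{mm} introduced a sequential version, \emph{online sparse linear approximation} (OSLA), in which the sparse vector is chosen before $y_t$ is revealed. Their policy, \texttt{FTASL}, runs an offline solver on the average of the past measurements. Its regret bounds range from $\mathcal O(\ln T)$ to $\mathcal O(\sqrt{T\ln T})$. They assume that $y_t$ equals $\Phi u_t$ plus Gaussian noise and that all the $u_t$ have the same support. Adversarial measurements and time-varying matrices were left open.

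The common support removes the combinatorial difficulty of the problem, since there is then one correct set of atoms to be found. For general sequences, several supports can stay nearly tied for the whole horizon. The loss is affine in $(\Phi x,\norm{\Phi x}^2)$, so oracle reductions for online linear optimization~\cite{kv,kkl} give regret of order $\sqrt T$. The same rate governs online caching~\cite{caching}. In contrast, a learner with no sparsity constraint has regret asymptotic to $\ln T$~\cite{tw}. This leaves the question of how sparse the predictions can be while the regret stays logarithmic.

Two other lines of work are related. Online sparse linear regression has scalar measurements and partially observed features. It is computationally hard in general~\cite{fkk}, and it has a $\sqrt T$ lower bound when the learner and the comparator are equally sparse~\cite{cao}. Under an RIP condition, agnostic regret of order $T^{2/3}$ is achievable efficiently with a number of features that grows like $K\ln T$~\cite{kklp}. Separately, it is known that combining or probing several candidates can accelerate learning~\cite{audibert,bhaskara,falck}. In OSLA, combining two candidates takes $2K$ atoms.

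We show that $K+1$ atoms are enough, and we find the price of every sparsity level. Our contributions are the following.
\begin{itemize}
\item \textbf{Minimax regret.} For every matrix of rank greater than $K$, one extra atom lowers the minimax regret from $\Theta(\sqrt T)$ to $(1+o(1))\ln T$. Under RIP, we determine the minimax regret up to absolute constants, jointly in $T$, $K$, $s$ and the condition number (Theorem~\ref{thm:main}).
\item \textbf{A meta-policy for arbitrary measurements.} Under RIP, a solver that matches the best $K$-term error with $k$ atoms yields logarithmic regret with $k+1$ atoms. A solver with approximation factor $\alpha>1$ yields an $\alpha$-competitive policy with no extra atom and a constant additive term (Theorem~\ref{thm:solver}).
\item \textbf{Time-varying matrices.} One extra atom still gives logarithmic regret when the adversary also chooses a new RIP matrix in each round (Theorem~\ref{thm:varying}).
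\end{itemize}

\textit{Organization of paper:} Section~\ref{sec:policy} states the problem and the policy, and Section~\ref{sec:analysis} gives the regret bounds. Section~\ref{sec:varying} treats time-varying matrices, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\textit{Preliminaries and Notations:} The Euclidean norm is $\norm{\cdot}$, the unit ball of $\real^M$ is $\ball$, and $\Pi$ is the projection onto $\ball$. The columns $\phi_1,\dots,\phi_N$ of $\Phi$ are nonzero, and $P_S$ is the orthogonal projection onto the span of $\{\phi_i:i\in S\}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We write
\[
\Sigma_k=\{\Phi x: x\text{ is $k$-sparse}\},\qquad \sigma_k(b)=\min_{z\in\Sigma_k}\norm{b-z},\qquad \ell=\ln(T+1),
\]
and $(a)_+=\max\{a,0\}$.

\section{Proposed Online Policy for Adversarial OSLA}
\label{sec:policy}
\subsection{Problem formulation}
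Fix integers $s\ge K\ge1$ and a horizon $T$. In round $t$ the learner draws an $s$-sparse vector $x_t$, and the adversary chooses $y_t\in\ball$. The adversary knows the policy and all earlier rounds, but not the current random draw. The static regret is
\begin{equation}
R_T=\sum_{t=1}^T\norm{y_t-\Phi x_t}^2-\OPT,\qquad \OPT=\min_{z\in\Sigma_K}\sum_{t=1}^T\norm{y_t-z}^2 .
\end{equation}
We omit the factor $\frac12$ used in~\cite{mm}. For measurements in a larger ball, regret scales with the squared radius. The \emph{minimax regret} $V_T(\Phi,K,s)$ is the infimum over policies of the supremum over adversaries of $\E R_T$. Our lower bounds hold even if the sequence is fixed in advance.

Randomization is necessary. Take $\Phi=I_{2s}$ and any deterministic policy, such as \texttt{FTASL}. Let $y_t$ equal $1/\sqrt s$ on $s$ coordinates where $x_t$ vanishes, and zero elsewhere. The learner loses at least $1$ per round. The entries of the average measurement have mean $1/(2\sqrt s)$, so its $K$ largest entries have squared norm at least $K/(4s)$. Hence $R_T\ge KT/(4s)$.

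\subsection{Algorithm Development}
Like \texttt{FTASL}, our policy passes a forecast $b\in\ball$ of the next measurement to an offline solver. It uses two maps from $\ball$ to $\ball$. The first, $c(b)$, is the solver's approximation of $b$. The second, $p(b)\in\Sigma_s$, is an approximation that is at least as good and may use extra atoms. The improvement is
\begin{equation}
\gamma(b)=\norm{b-c(b)}^2-\norm{b-p(b)}^2\ge0 .
\end{equation}
The main example is the \emph{one-atom extension}. Here $c(b)=P_Sb$ for the support $S$ found by the solver, and $p(b)=P_{S\cup\{i\}}b$, where $i$ maximizes $|\ip{b-c(b)}{\phi_i}|/\norm{\phi_i}$. This is one step of orthogonal matching pursuit.

The policy keeps a reference point $v_t\in\ball$, which need not be sparse, and updates it by gradient steps of size $1/W_{t+1}$. It draws the forecast so that, whatever $y_t$ is, the forecast error favors the reference point over the prediction by very little in expectation. This is defensive forecasting~\cite{vts,fh}, and the required distribution solves an expected variational inequality~\cite{evi}. Farina and Perdomo~\cite{fp} use such inequalities together with an online learner in a general reduction.

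The new ingredient is the rule for $W_t$. A gradient step costs about $1/W_t$ in regret, while the extra atoms earn $\gamma(b)$. If they earn enough, we leave $W_t$ alone. Otherwise, adding atoms hardly improves $c(b)$, and we will see that every good comparator is then close to $c(b)$. It is therefore cheap to pull $v_t$ toward $c(b)$. As in adaptive gradient descent~\cite{bhr}, the added curvature permits a smaller step.

Formally, for parameters $\alpha\ge1$ and $\omega\in[0,1)$, define
\begin{equation}
\label{eq:field}
\begin{gathered}
w_t(b)=\omega\,\mathbf 1\{\gamma(b)<1/W_t\},\qquad
\bar v_t(b)=\frac{W_tv_t+w_t(b)c(b)}{W_t+w_t(b)},\\
F_t(b)=\bar v_t(b)-\frac{p(b)}{\alpha}-\frac{b}{W_t+w_t(b)} .
\end{gathered}
\end{equation}
Algorithm~\ref{alg} gives the meta-policy, Follow The Defensive Sparse Leader (\texttt{FTDSL}). It has an \emph{augmented} version, \texttt{A-FTDSL}, and a \emph{plain} version, \texttt{P-FTDSL}, which adds no atom to the solver's output.

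\begin{algorithm}[t]
\caption{Follow The Defensive Sparse Leader (\texttt{FTDSL})}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, maps $c$ and $p$, and one of the two settings
\Statex \qquad\texttt{A-FTDSL}: $\omega\in[\frac12,1)$, $\alpha=1$, $W_1=\omega$
\Statex \qquad\texttt{P-FTDSL}: $\alpha>1$, $\omega=0$, $W_1=\alpha/(\alpha-1)$, $p=c$
\State \textbf{Initialize:} $v_1=0$, $G=4$, $m=\lceil(GT)^2\rceil$
\For{$t=1,\dots,T$}
\State Set $b^1=0$ and $b^{i+1}=\Pi\big(b^i+F_t(b^i)/(G\sqrt m)\big)$ for $i=1,\dots,m$
\State Draw $i$ uniformly from $\{1,\dots,m\}$ and set $b_t=b^i$
\State Predict the sparse vector $x_t$ with $\Phi x_t=p(b_t)$, then observe $y_t$
\State $W_{t+1}=W_t+w_t(b_t)$
\State $v_{t+1}=\Pi\big(\bar v_t(b_t)+(y_t-b_t)/W_{t+1}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
\label{sec:analysis}
\paragraph{Regret Analysis}
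Each result below says which of the following assumptions it uses. None of them restricts the measurements.

\noindent\emph{Assumption 1} (\textbf{Conditioning}): $\Phi$ is \emph{$\kappa$-conditioned of order $n$} if, for some $\mu>0$ and $L=\kappa\mu$,
\begin{equation}
\label{eq:rip}
\mu\norm x^2\le\norm{\Phi x}^2\le L\norm x^2\quad\text{for all $n$-sparse }x .
\end{equation}
A restricted isometry constant $\delta_n<1$ gives $\kappa=(1+\delta_n)/(1-\delta_n)$.

\noindent\emph{Assumption 2} (\textbf{Solver accuracy}): The map $c$ is a \emph{$(k,\alpha)$-solver} if, for each $b\in\ball$, we have $c(b)=P_Sb$ for a set $S=S(b)$ of size at most $k$, and
\begin{equation}
\label{eq:solver}
\norm{b-c(b)}^2\le\alpha\,\sigma_K(b)^2+1/T .
\end{equation}
The \emph{exact solver} returns a best set of size $K$.

\noindent\emph{Assumption 3} (\textbf{Exchange property}): Let $\chi\in\{0,1\}$ and $\Gamma\ge0$. The pair $(c,p)$ has the \emph{$(\chi,\Gamma)$-exchange property} if the following holds for every $z\in\Sigma_K$. There are a finite family $(d_i)_{i\in I}$ of nonnegative numbers and a number $g\ge0$ with $|I|g^2\le\Gamma$ such that, for every $b\in\ball$, some weights $\theta_i\in[0,1]$ satisfy
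\begin{equation}
\label{eq:exchange}
\begin{aligned}
\ip{b-c(b)}{z-c(b)}&\le\sqrt{\gamma(b)}\,\Big(\chi\norm{z-c(b)}+g\sum_{i\in I}\theta_id_i\Big),\\
\norm{z-c(b)}^2&\ge\sum_{i\in I}\theta_id_i^2 .
\end{aligned}
\end{equation}

In the main example, the $d_i$ are the scaled magnitudes of the comparator's coefficients, and $\theta_i$ indicates that the solver missed atom $i$. It is essential that the $d_i$ do not depend on $b$. The next lemma verifies the property in all the cases we need.

\begin{lem}
\label{lem:exchange}
The exchange property holds with the following parameters.
\begin{enumerate}
\item[(a)] $(\chi,\Gamma)=(0,\kappa K)$, for a $(k,1)$-solver and its one-atom extension, if $\Phi$ is $\kappa$-conditioned of order $k+K$.
\item[(b)] $\chi=0$ and some finite $\Gamma=\Gamma(\Phi,K)$, for the exact solver and its one-atom extension, for every $\Phi$.
\item[(c)] $(\chi,\Gamma)=\big(1,\kappa(2K-s)/(s-K)\big)$, if $K<s\le2K$, $\Phi$ is $\kappa$-conditioned of order $2K$, and $c(b)$ and $p(b)$ are nearest points to $b$ in $\Sigma_K$ and $\Sigma_s$.
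\item[(d)] $(\chi,\Gamma)=(0,K)$ in the \emph{low-rank problem}. In this problem, measurements are matrices with the Frobenius norm, $\Sigma_k$ is the set of matrices of rank at most $k$, and $c,p$ are the truncated singular value decompositions of ranks $K$ and $K+1$.
\end{enumerate}
\end{lem}

\noindent\textbf{Regret Decomposition}: Let $z$ attain $\OPT$. It is an orthogonal projection of the average measurement, so $z\in\ball$. Write $c_t,p_t,\gamma_t,w_t,\bar v_t$ for the values of the corresponding maps at $b_t$, and put
\[
\xi_t=y_t-b_t,\qquad r_t=\norm{z-c_t},\qquad \rho_t=\ip{b_t-c_t}{z-c_t},
\]
\[
\Delta_t=\norm{b_t-z}^2-\norm{b_t-c_t}^2=r_t^2-2\rho_t .
\]
Call round $t$ \emph{active} if $w_t>0$, and \emph{passive} otherwise. For \texttt{A-FTDSL}, Appendix~\ref{app:abc} shows that on every run
\begin{equation}
\label{eq:decomp}
\begin{aligned}
R_T\le1&+\underbrace{2\sum_{t=1}^T\ip{F_t(b_t)}{\xi_t}}_{A}
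+\underbrace{\sum_{t\text{ active}}\frac1{W_{t+1}}+\sum_{t\text{ passive}}\Big(\frac1{W_t}-\gamma_t-\Delta_t\Big)}_{B}\\
&+\underbrace{\sum_{t\text{ active}}\big(2\rho_t-(1-\omega)r_t^2-\gamma_t\big)}_{C}.
\end{aligned}
\end{equation}
These terms are the costs of the forecasts, of the gradient steps, and of pulling toward the solver's output.

\begin{lem}
\label{lem:abc}
For both versions of the policy, $\E A\le2$. For \texttt{A-FTDSL}, suppose that \eqref{eq:solver} holds with $\alpha=1$ and that $(c,p)$ has the $(\chi,\Gamma)$-exchange property. Then on every run
\[
B\le\frac{\ell}{\omega}+1,\qquad
C\le\begin{cases}\dfrac{4\Gamma}{\omega(1-\omega)}&\text{if }\chi=0,\\[2mm] 6\ell+6+32\Gamma&\text{if }\chi=1\text{ and }\omega=\frac12.\end{cases}
\]
\end{lem}

To state the matching lower bounds, define
\begin{equation}
\Lambda=\kappa\,\frac{(2K-s)_+}{s-K},\qquad\text{with }\Lambda=\infty\text{ when }s=K .
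\end{equation}

\begin{lem}
\label{lem:lower}
Let $T\ge1$ and $s\ge K\ge1$.
\begin{enumerate}
\item[(a)] For every $\Phi$, $V_T(\Phi,K,s)\ge\max\{\ell/2,\ \ln T-\ln(1+\ln T)\}$.
\item[(b)] If $K<\operatorname{rank}\Phi$, then $V_T(\Phi,K,K)\ge c_0\sqrt T$, where $c_0>0$ depends only on $\Phi$ and $K$.
\item[(c)] For every $\kappa\ge1$ there is a $2K\times2K$ matrix $\Phi$ that is $\kappa$-conditioned of order $2K$ and has $V_T(\Phi,K,s)\ge\frac1{20}\min\{\sqrt T,\Lambda\}$.
\end{enumerate}
\end{lem}

Part (a) is known in essence~\cite{tw,aabr}, and we include its short proof. The three lemmas are proved in Appendices~\ref{app:exchange}--\ref{app:lower}. Together they give our main result.

\begin{theorem}[Minimax regret]
\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For every fixed $\Phi$ and every $K$ with $1\le K<\operatorname{rank}\Phi$, as $T\to\infty$,
\[
V_T(\Phi,K,K)=\Theta(\sqrt T),\qquad V_T(\Phi,K,s)=(1+o(1))\ln T\quad\text{for all }s\ge K+1 .
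\]
\item[(b)] Let $T\ge1$, $s\ge K\ge1$ and $\kappa\ge1$. Let $V^\star$ be the supremum of $V_T(\Phi,K,s)$ over all matrices, of any size, that are $\kappa$-conditioned of order $2K$. Then
\[
\frac{\ln(T+1)}4+\frac{\min\{\sqrt T,\Lambda\}}{40}\ \le\ V^\star\ \le\ 8\ln(T+1)+32\min\{\sqrt T,\Lambda\}+10 .
\]
\end{enumerate}
\end{theorem}

The second theorem gives the guarantees for a given solver.

\begin{theorem}[From offline to online]
\label{thm:solver}\leavevmode
\begin{enumerate}
\item[(a)] Let $\Phi$ be $\kappa$-conditioned of order $k+K$. With a $(k,1)$-solver and its one-atom extension, \texttt{A-FTDSL} makes $(k+1)$-sparse predictions, and
\[
\E R_T\le\begin{cases}2\ln(T+1)+16\kappa K+4&\text{for }\omega=\frac12,\\ \big(\sqrt{\ln(T+1)}+4\sqrt{\kappa K}\big)^2+4&\text{for a suitable }\omega.\end{cases}
\]
In the low-rank problem, predictions of rank at most $K+1$ achieve the same bounds with $\kappa=1$.
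\item[(b)] Let $\Phi$ be arbitrary and $\alpha>1$. With a $(k,\alpha)$-solver, \texttt{P-FTDSL} makes $k$-sparse predictions, and
\[
\E\Big[\sum_{t=1}^T\norm{y_t-\Phi x_t}^2-\alpha\,\OPT\Big]\le\frac{\alpha^2}{\alpha-1}+2\alpha+1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:solver}]
When $\chi=0$, inequality~\eqref{eq:decomp} and Lemma~\ref{lem:abc} give
\[
\E R_T\le\frac{\ell+4\Gamma}{\omega}+\frac{4\Gamma}{1-\omega}+4 .
\]
At $\omega=\frac12$ this equals $2\ell+16\Gamma+4$. At $\omega=\sqrt{\ell+4\Gamma}/(\sqrt{\ell+4\Gamma}+2\sqrt\Gamma)\in[\frac12,1)$ it gives
\begin{equation}
\label{eq:tuned}
\E R_T\le\big(\sqrt{\ell+4\Gamma}+2\sqrt\Gamma\big)^2+4\le\big(\sqrt\ell+4\sqrt\Gamma\big)^2+4 .
\end{equation}
Theorem~\ref{thm:solver}(a) now follows from parts (a) and (d) of Lemma~\ref{lem:exchange}. Theorem~\ref{thm:solver}(b) is proved at the end of Appendix~\ref{app:abc}. Applying it with the exact solver and $\alpha=1+T^{-1/2}$, and using $\OPT\le T$, we get
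\begin{equation}
\label{eq:sqrt}
V_T(\Phi,K,s)\le V_T(\Phi,K,K)\le2\sqrt T+8 .
\end{equation}

The first claim of Theorem~\ref{thm:main}(a) follows from \eqref{eq:sqrt} and Lemma~\ref{lem:lower}(b). The second follows from \eqref{eq:tuned}, Lemma~\ref{lem:exchange}(b) and Lemma~\ref{lem:lower}(a).

For Theorem~\ref{thm:main}(b), let $K<s\le2K$. Inequality~\eqref{eq:decomp}, Lemma~\ref{lem:exchange}(c) and Lemma~\ref{lem:abc} give $\E R_T\le8\ell+32\Lambda+10$. For $s>2K$, use only $2K$ atoms. Together with \eqref{eq:sqrt}, this proves the upper bound for all $s\ge K$. The lower bound follows by averaging parts (a) and (c) of Lemma~\ref{lem:lower}.
\end{proof}

\noindent\textbf{Discussion}:
\begin{enumerate}
\item The price of sparsity is added to $\ln T$ and does not multiply it. For long horizons it is of order $\kappa K$ with one extra atom (if $K\ge2$), and of order $\kappa K/j$ with $j\le K/2$ extra atoms. With $2K$ atoms the bound no longer involves $\kappa$ or $K$. The choice $\omega=\frac12$ requires no knowledge of $\kappa$.

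\item Some assumption on the solver is unavoidable. Feed a constant sequence $y_t=b$ to any policy and keep its best prediction. This is an $s$-term approximation with expected squared error at most $\sigma_K(b)^2+\E R_T/T$. Theorem~\ref{thm:solver}(a) is the converse, at the cost of one atom.

\item Exact solvers are efficient for orthonormal $\Phi$ and for the low-rank problem. In these cases regret $(1+o(1))\ln T$ is attained in polynomial time at sparsity or rank $K+1$. For general $\Phi$, IHT followed by a least squares fit is a $(k,1)$-solver with $k=\mathcal O(\kappa^2K)$, where $\kappa$ is measured at order $2k+K$~\cite{jtk}. For matrices with a constant restricted condition number at a sufficiently large order $\mathcal O(K)$, we therefore get regret $\mathcal O(\ln T+K)$ in polynomial time with $\mathcal O(K)$ atoms. The offline sparsity can be lowered to $\mathcal O(\kappa K)$~\cite{as}, and this exponent of $\kappa$ is optimal under a small-set expansion hypothesis~\cite{lmw}.

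\item Theorem~\ref{thm:solver}(b) covers the solvers considered in~\cite{mm}. Suppose \eqref{eq:rip} holds at order $2K$, and $\tau$ iterations return a $K$-sparse $\hat u$ with $\norm{\hat u-u}\le2^{-\tau}\norm u+C_0\norm{b-\Phi u}$ for every $K$-sparse $u$. Taking the best $u$ gives $\norm{b-\Phi\hat u}\le(1+C_0\sqrt L)\sigma_K(b)+2^{-\tau}\sqrt\kappa$. After $\mathcal O(\ln T)$ iterations and a least squares fit, this is a $(K,\alpha)$-solver with $\alpha=(1+C_0\sqrt L)^2$.

\item The upper bounds also hold if $y_t$ is random, is independent of the current draw given the past, and satisfies only $\E[\norm{y_t}^2\mid\text{past}]\le1$. Omit $\Pi$ from the update of $v_t$, and use $G=4+\norm{v_t}$ and the corresponding $m$ in round $t$. The proofs carry over because the conditional mean of $y_t$ lies in $\ball$, and the bounds on $\norm{y_t}^2$, $\norm z^2$ and $\OPT$ are then needed only in expectation. For bounded signals in standard Gaussian noise, as in~\cite{mm}, Theorem~\ref{thm:solver}(a) thus gives expected regret $\mathcal O(M(\ln T+\kappa K))$ with no assumption on the supports.
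\end{enumerate}

\paragraph{Computational Complexity Analysis}
A round of Algorithm~\ref{alg} evaluates $c$ and $p$ at $16T^2$ points and does $\mathcal O(M)$ further arithmetic operations per point. The one-atom extension costs one multiplication by $\Phi^\top$ and one least squares fit. The policies of Theorem~\ref{thm:solver} therefore run in polynomial time whenever the solver does, although they call it far more often than \texttt{FTASL}. Theorem~\ref{thm:main} uses exact best approximations and makes no claim about running time.

\section{Time-Varying Sensing Matrices}
\label{sec:varying}
Now let the adversary choose a matrix $\Phi_t$ together with $y_t\in\ball$, both revealed after the prediction. The loss is $f_t(x)=\norm{y_t-\Phi_tx}^2$, and $R_T$ is the regret against the best fixed $K$-sparse vector. A constant matrix is a special case, so regret of order $\sqrt T$ is still unavoidable when $s=K$.

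\begin{theorem}
\label{thm:varying}
Suppose every $\Phi_t$ satisfies \eqref{eq:rip} at order $2K$ with the same known $\mu$ and $L$. For $K<s\le2K$ there is a policy with $s$-sparse predictions and
\[
\E R_T\le4\kappa^2(1+\ln T)+32\kappa(1+\Lambda)\ln\binom NK .
\]
\end{theorem}

The policy, described in Appendix~\ref{app:varying}, runs exponential weights over all supports, so its running time is exponential in $K$. It draws two candidates and moves the first toward a sparsified copy of the second. The gain from this move cancels the variance term of exponential weights. Similar cancellations underlie~\cite{audibert,bhaskara}.

Unlike in Theorem~\ref{thm:main}(b), some dependence on $N$ is necessary here. Take $K=1$, $N=2^T$ and $y_t=(1,0)\in\real\times\real^N$. Let column $i$ of $\Phi_t$ be $(\zeta_{t,i},e_i)$, where $e_i$ is a standard basis vector and the $N$ sign sequences run through $\{\pm1\}^T$ in a uniformly random order. Then \eqref{eq:rip} holds at order $2$ with $\kappa=3$. Each sign is unbiased given the past, so any learner has expected loss at least $1$ per round. The all-plus column with coefficient $\frac12$ has loss $\frac12$ per round. Hence $\E R_T\ge\frac12\log_2N$ for every $s$.

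\section{Conclusion and Future Work}
\label{sec:conclusion}
We have determined the minimax regret of OSLA for arbitrary bounded measurements. A learner with as many atoms as the comparator has regret of order $\sqrt T$. One more atom makes the sparsity constraint asymptotically free, and under RIP the remaining cost is $\Theta(\min\{\sqrt T,\Lambda\})$. Two questions remain. The first is whether these bounds can be reached with only a few solver calls per round. The second is the optimal dependence on $K$, $N$ and $\kappa$ for time-varying matrices, where we do not claim that Theorem~\ref{thm:varying} is tight.

\appendices
\section{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}
Fix $z\in\Sigma_K$ and $b\in\ball$, and drop the argument $b$. Put $e=b-c$, $r=\norm{z-c}$ and $\rho=\ip e{z-c}$. In parts (a)--(c), fix a $K$-sparse $u$ with $z=\Phi u$, chosen independently of $b$, and write $c=P_Sb$. Then $e$ is orthogonal to $\phi_i$ for $i\in S$. The one-atom extension is at least as good as $c+\lambda\phi_i$ for every $i$ and $\lambda$, so in parts (a) and (b)
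\begin{equation}
\label{eq:omp}
|\ip e{\phi_i}|\le\sqrt\gamma\,\norm{\phi_i}\quad\text{for all }i .
\end{equation}

\subsection{One atom under conditioning}
By \eqref{eq:omp} and $\norm{\phi_i}^2\le L$,
\[
\rho=\sum_{i\notin S}u_i\ip e{\phi_i}\le\sqrt{L\gamma}\sum_{i\notin S}|u_i| .
\]
The vector $z-c$ has a $(k+K)$-sparse coefficient vector that agrees with $u$ outside $S$. Hence
\begin{equation}
\label{eq:missed}
r^2\ge\mu\sum_{i\notin S}u_i^2 .
\end{equation}
So \eqref{eq:exchange} holds with $I$ the support of $u$, $d_i=\sqrt\mu\,|u_i|$, $\theta_i=\mathbf 1\{i\notin S\}$ and $g=\sqrt\kappa$.

\subsection{One atom for an arbitrary matrix}
Let $P$ be the projection onto the column space of $\Phi$. Let $\beta$ be the minimum of $\max_i|\ip v{\phi_i}|/\norm{\phi_i}$ over unit vectors $v$ in that space. By compactness $\beta>0$, and \eqref{eq:omp} gives $\norm{Pe}\le\sqrt\gamma/\beta$. Let $I$ consist of all sets $J$ of $K$ columns, and put $d_J=\norm{z-P_Jz}$. Then
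\[
\rho=\ip{Pe}{z-P_Sz}\le\sqrt\gamma\,d_S/\beta,\qquad r\ge d_S .
\]
So \eqref{eq:exchange} holds with $\theta_J=\mathbf 1\{J=S\}$, $g=1/\beta$ and $\Gamma=\binom NK/\beta^2$.

\subsection{Several atoms}
We use unbiased sparsification with probabilities proportional to magnitudes, as in~\cite{wangni}.

\begin{lem}
\label{lem:sparsify}
Let $1\le j\le K$ and let $h$ be $K$-sparse. There is a random $j$-sparse vector $\tilde h$, supported within the support of $h$, with $\E\tilde h=h$ and $\E\|\tilde h-h\|^2\le(\frac1j-\frac1K)\norm h_1^2$.
\end{lem}
\begin{proof}
If $h$ is $j$-sparse, take $\tilde h=h$. Otherwise choose $\tau>0$ so that the numbers $q_i=\min\{1,|h_i|/\tau\}$ sum to $j$. Then $j\tau\le\norm h_1$. Partition $[0,j)$ into consecutive half-open intervals of lengths $q_i$, and draw $U$ uniformly from $[0,1)$. Select the indices whose intervals meet $U+\mathbb Z$. This selects $j$ indices, and selects $i$ with probability $q_i$. Set $\tilde h_i=h_i/q_i$ on the selected indices and $\tilde h_i=0$ elsewhere. Then $\E\tilde h=h$. Since at most $K$ of the $q_i$ are nonzero,
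\[
\E\|\tilde h-h\|^2=\tau^2\sum_iq_i(1-q_i)\le\tau^2\Big(j-\frac{j^2}K\Big)\le\Big(\frac1j-\frac1K\Big)\norm h_1^2 .\qedhere
\]
\end{proof}

Let $j=s-K$, let $h$ be the restriction of $u$ to the complement of $S$, and put $Z=z-c+\Phi(\tilde h-h)$. For every real $\lambda$, the vector $c+\lambda Z$ uses only the atoms in $S$ and those of $\tilde h$, so it lies in $\Sigma_s$. Since $p$ is a nearest point of $\Sigma_s$ and $\E Z=z-c$,
\[
\gamma\ge\norm e^2-\E\norm{e-\lambda Z}^2=2\lambda\rho-\lambda^2\E\norm Z^2 .
\]
As this holds for all $\lambda$, we have $\rho^2\le\gamma\,\E\norm Z^2$. Lemma~\ref{lem:sparsify} and \eqref{eq:rip} give $\E\norm Z^2\le r^2+L(\frac1j-\frac1K)\norm h_1^2$. Therefore
\[
\rho\le\sqrt\gamma\,\Big(r+\sqrt{L\big(\tfrac1j-\tfrac1K\big)}\sum_{i\notin S}|u_i|\Big).
\]
Inequality~\eqref{eq:missed} still holds. Take $I$, $d_i$ and $\theta_i$ as in part (a), and take $g^2=\kappa(\frac1j-\frac1K)$. Then $|I|g^2\le\kappa(K-j)/j$, as required.

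\subsection{Low rank}
Let $P$ and $Q$ be the projections onto the orthogonal complements of the column and row spaces of $c$. Then $e=PeQ$, and the operator norm of $e$ is $\sqrt\gamma$. Write a singular value decomposition $z=\sum_{i\in I}d_i\,a_i\tilde a_i^\top$ with $|I|\le K$, and put $\theta_i=\norm{Pa_i}\norm{Q\tilde a_i}$. Then
\[
\rho=\ip ez=\sum_id_i(Pa_i)^\top e\,(Q\tilde a_i)\le\sqrt\gamma\sum_i\theta_id_i .
\]
Since $Pc=0$ and $cQ=0$,
\[
r^2\ge\tfrac12\big(\norm{Pz}^2+\norm{zQ}^2\big)=\sum_id_i^2\,\frac{\norm{Pa_i}^2+\norm{Q\tilde a_i}^2}2\ge\sum_i\theta_id_i^2 .
\]
This is \eqref{eq:exchange} with $g=1$. \hfill$\square$

\section{Proofs of \eqref{eq:decomp}, Lemma~\ref{lem:abc} and Theorem~\ref{thm:solver}(b)}
\label{app:abc}
\subsection{The decomposition}
Put $\Psi_t=W_t\norm{z-v_t}^2$. By convexity, $W_{t+1}\norm{z-\bar v_t}^2\le\Psi_t+w_tr_t^2$. Since $z\in\ball$, the projection $\Pi$ does not increase the distance to $z$, so
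\[
\Psi_{t+1}\le W_{t+1}\norm{z-\bar v_t}^2-2\ip{\xi_t}{z-\bar v_t}+\norm{\xi_t}^2/W_{t+1}.
\]
For both versions of the policy, it follows that
\begin{equation}
\label{eq:step}
2\ip{\xi_t}{z-\bar v_t}\le\Psi_t-\Psi_{t+1}+w_tr_t^2+\norm{\xi_t}^2/W_{t+1}.
\end{equation}

Now consider \texttt{A-FTDSL}. Expanding the squares around $b_t$ gives
\[
\norm{y_t-p_t}^2-\norm{y_t-z}^2=2\ip{\xi_t}{z-\bar v_t}+2\ip{\xi_t}{\bar v_t-p_t}-\gamma_t-\Delta_t .
\]
Also, $\norm{\xi_t}^2=\norm{y_t}^2-\norm{b_t}^2-2\ip{b_t}{\xi_t}\le1-2\ip{b_t}{\xi_t}$. Combining these with \eqref{eq:step} and the definition~\eqref{eq:field} of $F_t$,
\[
\norm{y_t-p_t}^2-\norm{y_t-z}^2\le\Psi_t-\Psi_{t+1}+2\ip{F_t(b_t)}{\xi_t}+\frac1{W_{t+1}}+w_tr_t^2-\Delta_t-\gamma_t .
\]
In a passive round, $w_t=0$ and $W_{t+1}=W_t$. In an active round, $w_tr_t^2-\Delta_t=2\rho_t-(1-\omega)r_t^2$. Summing over $t$ and using $\Psi_1\le1$ proves \eqref{eq:decomp}. The argument holds on every run, so $z$ may depend on the whole run.

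\subsection{Upper bounding $A$}
The vectors $v_t$, $b$, $c(b)$ and $p(b)$ lie in $\ball$, and $W_t\ge\frac12$. Hence $\norm{F_t(b)}\le G$. With $\eta=1/(G\sqrt m)$, the inner iteration satisfies, for every $y\in\ball$,
\[
\norm{b^{i+1}-y}^2\le\norm{b^i-y}^2-2\eta\ip{F_t(b^i)}{y-b^i}+\eta^2G^2 .
\]
Summing over $i$, as in the analysis of online gradient descent~\cite{zinkevich}, gives
\[
\frac1m\sum_{i=1}^m\ip{F_t(b^i)}{y-b^i}\le\frac1{2\eta m}+\frac{\eta G^2}2=\frac G{\sqrt m}\le\frac1T .
\]
No continuity of $F_t$ is needed. Given the past, $y_t$ is independent of the index drawn in round $t$. Hence $\E\ip{F_t(b_t)}{\xi_t}\le1/T$, and $\E A\le2$.

\subsection{Upper bounding $B$}
In a passive round, $\gamma_t\ge1/W_t$ by definition and $\Delta_t\ge-1/T$ by \eqref{eq:solver}. The passive rounds therefore contribute at most $1$. In the $n$th active round,
\begin{equation}
\label{eq:active}
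W_t=n\omega,\qquad W_{t+1}=(n+1)\omega,\qquad\gamma_t<\frac1{n\omega}.
\end{equation}
The active rounds contribute at most $\sum_{n=1}^T1/((n+1)\omega)\le\ell/\omega$.

\subsection{Upper bounding $C$}
For $a\ge0$ and $d>0$, monotonicity of the summand gives
\begin{equation}
\label{eq:sum}
\sum_{n\ge1}\Big(\frac a{\sqrt n}-d\Big)_+\le\int_0^{a^2/d^2}\Big(\frac a{\sqrt x}-d\Big)\,dx=\frac{a^2}d .
\end{equation}
Take $g$ and $(d_i)$ for the comparator $z$, and discard the indices with $d_i=0$.

Let $\chi=0$. By \eqref{eq:exchange} and \eqref{eq:active}, the $n$th active round contributes at most
\[
\sum_i\theta_i\Big(\frac{2gd_i}{\sqrt{n\omega}}-(1-\omega)d_i^2\Big)\le\sum_i\Big(\frac{2gd_i}{\sqrt{n\omega}}-(1-\omega)d_i^2\Big)_+ .
\]
Sum over $n$ using \eqref{eq:sum}. Each index $i$ contributes at most $4g^2/(\omega(1-\omega))$, whatever the size of $d_i$. Hence $C\le4\Gamma/(\omega(1-\omega))$.

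Let $\chi=1$ and $\omega=\frac12$. Split $r_t^2/2$ into two equal parts. The $n$th active round contributes at most
\[
\Big(2\sqrt{\gamma_t}\,r_t-\frac{r_t^2}4-\gamma_t\Big)+\sum_i\Big(\frac{2\sqrt2\,gd_i}{\sqrt n}-\frac{d_i^2}4\Big)_+ .
\]
The first term is at most $3\gamma_t\le6/n$, which sums to at most $6+6\ell$. By \eqref{eq:sum}, the second sums to at most $32|I|g^2\le32\Gamma$. This proves Lemma~\ref{lem:abc}.

\subsection{The plain version}
Here $w_t=0$, $\bar v_t=v_t$ and $W_t=\alpha/(\alpha-1)$ for all $t$. Thus $\alpha F_t(b_t)=\alpha v_t-c_t-(\alpha-1)b_t$. Expanding around $b_t$,
\begin{align*}
\norm{y_t-c_t}^2-\alpha\norm{y_t-z}^2={}&(1-\alpha)\norm{\xi_t}^2+2\alpha\ip{\xi_t}{z-v_t}+2\alpha\ip{F_t(b_t)}{\xi_t}\\
&+\norm{b_t-c_t}^2-\alpha\norm{b_t-z}^2 .
\end{align*}
By \eqref{eq:step}, the first two terms on the right sum to at most $\alpha(\Psi_t-\Psi_{t+1})$. By \eqref{eq:solver}, the last line is at most $1/T$. Summing over $t$ and using $\Psi_1\le\alpha/(\alpha-1)$ and $\E A\le2$ proves Theorem~\ref{thm:solver}(b). \hfill$\square$

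\section{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}
In each case we draw the sequence at random, independently of the learner, and bound the expected regret of every policy.

\subsection{The logarithmic term}
We use the recursion of~\cite{tw} and the random sequence of~\cite{aabr}. Put $h_T=1/T$ and $h_{t-1}=h_t+h_t^2$. Then
\[
\frac1{h_{t-1}}=\frac1{h_t}-\frac1{1+h_t},
\]
and so $h_t\le1/t$ for $t\ge1$. Let $y_t=\zeta_t\phi_1/\norm{\phi_1}$ with $\zeta_t\in\{\pm1\}$. Write $Y_t=\zeta_1+\dots+\zeta_t$, and draw $\zeta_t$ with conditional mean $h_tY_{t-1}$.

The conditional expected loss of any prediction is at least $1-h_t^2Y_{t-1}^2$, while $\OPT=T-h_TY_T^2$. Moreover,
\[
\E[h_tY_t^2\mid Y_{t-1}]=h_{t-1}Y_{t-1}^2+h_t^2Y_{t-1}^2+h_t .
\]
Summing gives $\E R_T\ge H$, where $H=\sum_{t=1}^Th_t$. Now $\ln(Th_0)=\sum_t\ln(1+h_t)\le H$ and $1/h_0=\sum_th_t/(1+h_t)\le H$. Hence $He^H\ge T$. Since $H\le1+\ln T$, we get $H\ge\ln T-\ln(1+\ln T)$. Since $e^{2H}-1\ge2He^H$, we also get $H\ge\ell/2$.

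\subsection{Tied supports}
Suppose a unit vector $b$ has two nearest points $z,z'$ in $\Sigma_K$. Put $D=\norm{z-z'}>0$ and $\gamma_0=\sigma_K(b)^2-\sigma_s(b)^2$. We claim that
\begin{equation}
\label{eq:tie}
V_T(\Phi,K,s)\ge\lambda D\sqrt{T/8}-\lambda^2\gamma_0T\qquad\text{for }0<\lambda\le\tfrac12 .
\end{equation}
Let $\nu=(z-z')/D$ and $y_t=\lambda b+\zeta_t\nu/2\in\ball$, with independent uniform signs $\zeta_t$ whose sum is $Y_T$. Since $\Sigma_s$ is a cone, each prediction has expected loss at least $\lambda^2\sigma_s(b)^2+\frac14$. The total loss of the comparator $\lambda z$ is
\[
T\big(\lambda^2\sigma_K(b)^2+\tfrac14\big)+\lambda Y_T\ip\nu{b-z},
\]
and likewise for $\lambda z'$. The smaller of these two losses is their average minus $\lambda D|Y_T|/2$. Khintchine's inequality $\E|Y_T|\ge\sqrt{T/2}$~\cite{szarek} now gives \eqref{eq:tie}.

Let $K<\operatorname{rank}\Phi$. The set $\Sigma_K$ is closed, is invariant under scalar multiplication, and contains every column. If it were convex, it would equal the column space, which is not a finite union of proper subspaces. So it is not convex. The Bunt--Motzkin theorem~\cite{deutsch} states that a nonempty closed subset of $\real^M$ is convex if every point has a unique nearest point in it. Hence some $b\ne0$ has two nearest points in $\Sigma_K$, and we may scale $b$ to unit norm. For $s=K$ we have $\gamma_0=0$, and \eqref{eq:tie} with $\lambda=\frac12$ proves part (b).

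\subsection{A matrix attaining the trade-off}
We may assume that $s=K+j$ with $0\le j<K$, since otherwise $\Lambda=0$. Let $a=K^{-1/2}(1,\dots,1)^\top\in\real^K$, and put
\[
\Phi_0=I_K-(1-\kappa^{-1/2})aa^\top,\qquad\Phi=\begin{pmatrix}\Phi_0&0\\0&\Phi_0\end{pmatrix}.
\]
All eigenvalues of $\Phi^\top\Phi$ lie in $[1/\kappa,1]$.

Take any $n$ columns of $\Phi_0$. Each has inner product $(\kappa K)^{-1/2}$ with $a$. Their Gram matrix has the all-ones vector as an eigenvector, with eigenvalue $1-(1-1/\kappa)n/K$. The projection of $a$ onto their span therefore has squared norm
\[
q(n)=\frac n{\kappa K-(\kappa-1)n}.
\]
The function $q$ is increasing and convex on $[0,K]$, with $q(0)=0$, $q(K)=1$ and $q(j)=1/(1+\Lambda)$.

Let $b=(a,a)/\sqrt2$. Using $n$ atoms from one block and $n'$ from the other leaves squared error $1-(q(n)+q(n'))/2$. By convexity, it is optimal to fill one block first. Thus $(a,0)/\sqrt2$ and $(0,a)/\sqrt2$ are both nearest points in $\Sigma_K$, and
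\[
D=1,\qquad\gamma_0=\frac1{2(1+\Lambda)} .
\]
Put $Q=\min\{\sqrt T,1+\Lambda\}$ and $\lambda=Q/(2\sqrt T)$. Then \eqref{eq:tie} gives $V_T(\Phi,K,s)\ge Q/\sqrt{32}-Q/8\ge Q/20$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:varying}}
\label{app:varying}
Let $u$ be an optimal $K$-sparse comparator. The stacked vector $(\Phi_tu)_t$ is an orthogonal projection of $(y_t)_t$. Hence $\mu T\norm u^2\le\sum_t\norm{\Phi_tu}^2\le T$, and $\norm u\le\mu^{-1/2}$.

For each set $S$ of size $K$, consider the vectors supported in $S$ with norm at most $\mu^{-1/2}$. On this domain, $\norm{y_t-\Phi_tx}\le2\sqrt\kappa$. The restriction of $f_t$ has Hessian at least $2\mu I$ and gradient norm at most $4\sqrt{L\kappa}$. For losses with Hessian at least $HI$ and gradient norm at most $G$, projected online gradient descent with steps $1/(Ht)$ has regret at most $G^2(1+\ln T)/(2H)$~\cite[Theorem~1]{hak}. Run it for each $S$, with iterates $x_t^S$. Then
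\begin{equation}
\label{eq:experts}
\min_S\sum_tf_t(x_t^S)\le\sum_tf_t(u)+4\kappa^2(1+\ln T).
\end{equation}

Put $j=s-K$, $\lambda=1/(2(1+\Lambda))$ and $\eta=1/(32\kappa(1+\Lambda))$. Let $\pi_t(S)$ be proportional to $\exp(-\eta\sum_{\tau<t}f_\tau(x_\tau^S))$. In round $t$, draw $S$ and $S'$ independently from $\pi_t$, and write $x=x_t^S$ and $x'=x_t^{S'}$. Let $h$ be the restriction of $x'$ to $S'\setminus S$, and draw $\tilde h$ as in Lemma~\ref{lem:sparsify}. The prediction is
\[
x_t=x+\lambda\,(x'-x+\tilde h-h).
\]
It is $s$-sparse, because $x$ and $x'-h$ are supported in $S$.

Condition on the past and on $f_t$. Put $r=\norm{\Phi_t(x'-x)}$. Then $\norm h_1^2\le K\norm h^2\le Kr^2/\mu$, so Lemma~\ref{lem:sparsify} gives $\E_{\tilde h}\|\Phi_t(\tilde h-h)\|^2\le\Lambda r^2$. Since $f_t$ is quadratic and $\tilde h$ is unbiased,
\begin{align*}
\E_{\tilde h}f_t(x_t)&\le(1-\lambda)f_t(x)+\lambda f_t(x')-\lambda(1-\lambda)r^2+\lambda^2\Lambda r^2\\
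&=(1-\lambda)f_t(x)+\lambda f_t(x')-\frac{r^2}{4(1+\Lambda)} .
\end{align*}
Let $X=f_t(x_t^S)$ with $S\sim\pi_t$. Since $|f_t(x)-f_t(x')|\le4\sqrt\kappa\,r$, we have
\[
\operatorname{Var}X=\tfrac12\E\big(f_t(x)-f_t(x')\big)^2\le8\kappa\,\E r^2 .
\]
Therefore
\[
\E f_t(x_t)\le\E X-\eta\operatorname{Var}X\le-\frac1\eta\ln\E e^{-\eta X}.
\]
The second inequality uses $0\le X\le4\kappa$ and $e^a\le1+a+a^2$ for $|a|\le1$. By the definition of $\pi_t$, the right-hand sides sum over $t$ to
\[
-\frac1\eta\ln\Bigg(\binom NK^{-1}\sum_Se^{-\eta\sum_tf_t(x_t^S)}\Bigg)\le\min_S\sum_tf_t(x_t^S)+\frac1\eta\ln\binom NK .
\]
Taking expectations and applying \eqref{eq:experts} completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{davis} G.~Davis, S.~Mallat, and M.~Avellaneda, ``Adaptive greedy approximations,'' \emph{Constr. Approx.}, vol.~13, pp.~57--98, 1997.
\bibitem{iht} T.~Blumensath and M.~E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, no.~3, pp.~265--274, 2009.
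\bibitem{htp} S.~Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, no.~6, pp.~2543--2563, 2011.
\bibitem{jtk} P.~Jain, A.~Tewari, and P.~Kar, ``On iterative hard thresholding methods for high-dimensional M-estimation,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{as} K.~Axiotis and M.~Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{mm} S.~Mukhopadhyay and D.~Mukherjee, ``Follow the approximate sparse leader for no-regret online sparse linear approximation,'' arXiv:2501.00799, 2025.
\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, no.~3, pp.~291--307, 2005.
\bibitem{kkl} S.~M. Kakade, A.~T. Kalai, and K.~Ligett, ``Playing games with approximation algorithms,'' \emph{SIAM J. Comput.}, vol.~39, no.~3, 2009.
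\bibitem{caching} R.~Bhattacharjee, S.~Banerjee, and A.~Sinha, ``Fundamental limits on the regret of online network-caching,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~4, no.~2, 2020.
\bibitem{tw} E.~Takimoto and M.~K. Warmuth, ``The minimax strategy for Gaussian density estimation,'' in \emph{Proc. COLT}, 2000.
\bibitem{fkk} D.~Foster, S.~Kale, and H.~Karloff, ``Online sparse linear regression,'' in \emph{Proc. COLT}, 2016.
\bibitem{cao} X.~Cao, J.~Li, L.~Liang, M.~Xu, and X.~Zhang, ``New lower bound and upper bounds on the regret for online sparse linear regression,'' arXiv:2610.11551, 2026.
\bibitem{kklp} S.~Kale, Z.~Karnin, T.~Liang, and D.~P\'al, ``Adaptive feature selection: Computationally efficient online sparse linear regression under RIP,'' in \emph{Proc. ICML}, 2017.
\bibitem{audibert} J.-Y. Audibert, ``Progressive mixture rules are deviation suboptimal,'' in \emph{Proc. NeurIPS}, 2007.
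\bibitem{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala, ``Online learning and bandits with queried hints,'' in \emph{Proc. ITCS}, 2023.
\bibitem{falck} D.~Falck and T.~Orton, ``Trading off resource budgets for improved regret bounds,'' arXiv:2210.05789, 2022.
\bibitem{vts} V.~Vovk, A.~Takemura, and G.~Shafer, ``Defensive forecasting,'' in \emph{Proc. AISTATS}, 2005.
\bibitem{fh} D.~P. Foster and S.~Hart, ``Forecast hedging and calibration,'' \emph{J. Polit. Econ.}, vol.~129, no.~12, 2021.
\bibitem{evi} B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer, and T.~Sandholm, ``Expected variational inequalities,'' arXiv:2502.18605, 2025.
\bibitem{fp} G.~Farina and J.~C. Perdomo, ``An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization,'' arXiv:2604.19592, 2026.
\bibitem{bhr} P.~L. Bartlett, E.~Hazan, and A.~Rakhlin, ``Adaptive online gradient descent,'' in \emph{Proc. NeurIPS}, 2007.
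\bibitem{aabr} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin, ``A stochastic view of optimal regret through minimax duality,'' in \emph{Proc. COLT}, 2009.
\bibitem{lmw} H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588, 2026.
\bibitem{wangni} J.~Wangni, J.~Wang, J.~Liu, and T.~Zhang, ``Gradient sparsification for communication-efficient distributed optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{szarek} S.~J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, pp.~197--208, 1976.
\bibitem{deutsch} F.~Deutsch, \emph{Best Approximation in Inner Product Spaces}. Springer, 2001, ch.~12.
\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, pp.~169--192, 2007.
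\end{thebibliography}
\end{document}
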